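# A Short Proof of Strong Convergence for the Halpern Mean Subgradient Extragradient Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Buakird, Nimana, Petrot and Promsinchai stated a strong convergence theorem for the Halpern mean subgradient extragradient method. It concerns solvable variational inequalities with a monotone, $L$-Lipschitz operator on a real Hilbert space. It assumes a step size in $(0,1/L)$, an H-concentrating averaging matrix, and anchor parameters that tend to zero and have divergent sum. We prove the theorem under the same assumptions from one inequality and one weak compactness argument. The proof needs no preliminary bound on the iterates, no lemma of Maingé type, and no division into monotone and nonmonotone cases.

**Keywords:** variational inequality; Halpern iteration; subgradient extragradient method; averaging matrix; strong convergence

**MSC:** 47H05; 65K15; 90C33

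## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. The variational inequality for an operator $F:\mathcal H\to\mathcal H$ asks for a point $z\in C$ satisfying

$$\langle F(z),v-z\rangle\ge 0\quad\text{for all } v\in C. \tag{1.1}$$

We write $VIP(F,C)$ for the set of such points.

Korpelevich's extragradient method [1] treats (1.1), for monotone Lipschitz $F$, by projecting twice onto $C$ in each iteration. Censor, Gibali and Reich [2] showed that weak convergence persists when the second projection is made onto a suitable half-space containing $C$. Kraikaew and Saejung [3] obtained strong convergence by adding Halpern's anchoring step [4]:

$$\begin{cases} y_k:=P_C(x_k-\tau F(x_k)),\\ T_k:=\{w\in\mathcal H:\langle x_k-\tau F(x_k)-y_k,\,w-y_k\rangle\le0\},\\ x_{k+1}:=\beta_kx_1+(1-\beta_k)P_{T_k}(x_k-\tau F(y_k)). \end{cases} \tag{1.2}$$

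A second line of work begins with Mann [5], who applied the iteration map to a weighted mean of the past iterates. Combettes and Pennanen [6] studied such schemes through concentrating matrices. Jaipranop and Saejung [7] developed the counterpart for sequences of Halpern type, the H-concentrating matrices. Buakird, Nimana, Petrot and Promsinchai [8] replaced $x_k$ in (1.2) by a mean of this kind. Their main result [8, Theorem 3.4], which is Theorem 3.4 below, asserts strong convergence to the solution nearest to $x_1$.

The arguments of [3] and [8] first bound the iterates. They then distinguish whether or not the distance to the expected limit eventually decreases, using Maingé's lemma [9] in the second case. For iterations without means, there is a known way to avoid this distinction: divide the residual by $\beta_k$ and include it in the error term of Xu's recursion [10, Lemma 2.5]. We borrow this device. We recall it from work on split fixed point problems, such as [11], without claiming that it originated there. A similar quotient appears in [12, (3.4)], where it is still combined with Maingé's lemma.

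Used in the usual way, this device still requires a boundedness lemma and a separate argument that weak cluster points are solutions. We shorten the proof further in two ways.

1. We expand the anchoring step exactly and keep its negative quadratic term. A positive error term then forces the relevant point to be bounded, so no boundedness lemma is needed.
2. We state the extragradient estimate for every point of $C$, as is customary in complexity analysis [13], and not only for solutions. The same inequality then gives both the recursion and, by Minty's lemma [14], the identification of the weak cluster point.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use the following textbook facts [15]. Bounded sequences in $\mathcal H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. If $D\subset\mathcal H$ is nonempty, closed and convex, each $x\in\mathcal H$ has a unique nearest point $P_D(x)$ in $D$, and

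$$\langle x-P_D(x),\,v-P_D(x)\rangle\le0\quad\text{for all } v\in D. \tag{2.1}$$

For $p,q\in\mathcal H$ and $\beta\in\mathbb R$,

$$\|\beta p+(1-\beta)q\|^2=\beta\|p\|^2+(1-\beta)\|q\|^2-\beta(1-\beta)\|p-q\|^2. \tag{2.2}$$

A matrix $[\alpha_{k,j}]_{k,j=1}^\infty$ is *averaging* if it is nonnegative and lower triangular, each row sums to $1$, and each column tends to $0$.

**Definition 2.1** ([7]; see [8, Definition 2.4]). An averaging matrix is *H-concentrating* if $\varphi_k\to0$ for every nonnegative sequence $\{\varphi_k\}$ that satisfies

$$\varphi_{k+1}\le(1-\beta_k)\sum_{j=1}^k\alpha_{k,j}\varphi_j+\beta_kt_k+\eta_k\qquad(k\ge1)$$

for some $\beta_k\in[0,1]$, $t_k\in\mathbb R$ and $\eta_k\ge0$ with $\sum_k\beta_k=\infty$, $\limsup_k t_k\le0$ and $\sum_k\eta_k<\infty$.

We include the standard proof of Minty's lemma for completeness.

**Lemma 2.2** ([14]). *Let $F$ be monotone and continuous. A point $z\in C$ belongs to $VIP(F,C)$ if and only if*

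$$\langle F(v),z-v\rangle\le0\quad\text{for all } v\in C. \tag{2.3}$$

*In particular, $VIP(F,C)$ is closed and convex.*

*Proof.* If $z$ solves (1.1), then $\langle F(v),z-v\rangle\le\langle F(z),z-v\rangle\le0$ for $v\in C$. Conversely, applying (2.3) at $z+s(v-z)\in C$, with $0<s\le1$, gives $\langle F(z+s(v-z)),v-z\rangle\ge0$. Letting $s\to0$ gives (1.1). Finally, each inequality in (2.3) defines a closed convex set of points $z$. ∎

## 3. The Mean Subgradient Extragradient Method and Its Convergence

The method of [8] is as follows.

**Algorithm 1: Halpern-MSEM**

**Initialization.** Fix $x_1\in\mathcal H$, $\tau>0$, parameters $\beta_k\in[0,b]$ with $b<1$, and an averaging matrix $[\alpha_{k,j}]_{k,j=1}^\infty$. For $k=1,2,\dots$, perform two steps.

**Step 1.** Set
$$\overline x_k:=\sum_{j=1}^k\alpha_{k,j}x_j,\qquad y_k:=P_C(\overline x_k-\tau F(\overline x_k)).$$

**Step 2.** With $T_k:=\{w\in\mathcal H:\langle\overline x_k-\tau F(\overline x_k)-y_k,\,w-y_k\rangle\le0\}$, set
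$$w_k:=P_{T_k}(\overline x_k-\tau F(y_k)),\qquad x_{k+1}:=\beta_kx_1+(1-\beta_k)w_k.$$

**Remark 3.1.** The set $T_k$ is closed and convex, and it contains $C$ by (2.1). Hence $w_k$ is well defined.

The following hypotheses of [8] are in force for the rest of the section.

**Assumption 3.2.**

(i) $VIP(F,C)\neq\emptyset$.

(ii) $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal H$.

(iii) For some $L>0$, $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal H$.

Our only estimate involves the residual

$$r_k:=(1-\tau L)\left(\|\overline x_k-y_k\|^2+\|w_k-y_k\|^2\right).$$

**Lemma 3.3.** *For all $k\ge1$ and $v\in C$,*

$$\|w_k-v\|^2+r_k+2\tau\langle F(v),y_k-v\rangle\le\|\overline x_k-v\|^2. \tag{3.1}$$

*Proof.* Write $x,y,w$ for $\overline x_k,y_k,w_k$. From (2.1) with $v\in T_k$, and from $w\in T_k$, we have respectively

$$\langle x-\tau F(y)-w,\,v-w\rangle\le0,\qquad\langle x-\tau F(x)-y,\,w-y\rangle\le0.$$

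Add these inequalities, and use monotonicity and the Lipschitz condition:

$$\begin{aligned}
2\langle x-w,v-w\rangle+2\langle x-y,w-y\rangle
&\le2\tau\langle F(y),v-y\rangle+2\tau\langle F(x)-F(y),w-y\rangle\\
&\le2\tau\langle F(v),v-y\rangle+\tau L\left(\|x-y\|^2+\|w-y\|^2\right).
\end{aligned}$$

Since $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$, the left side equals

$$\|w-v\|^2-\|x-v\|^2+\|x-y\|^2+\|w-y\|^2.$$

Rearranging gives (3.1). ∎

**Theorem 3.4.** *Suppose that Assumption 3.2 holds, the matrix $[\alpha_{k,j}]_{k,j=1}^\infty$ is H-concentrating, $\tau\in(0,1/L)$, $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Then the sequence generated by Algorithm 1 satisfies $x_k\to P_{VIP(F,C)}(x_1)$.*

*Proof.* The point $u:=P_{VIP(F,C)}(x_1)$ exists by Lemma 2.2. Put $d:=\|x_1-u\|$ and $\varphi_k:=\|x_k-u\|^2$, and note that $r_k\ge0$. Since $y_k\in C$, we have $\langle F(u),y_k-u\rangle\ge0$. Thus (3.1) and convexity of the squared norm give

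$$\|w_k-u\|^2+r_k\le\|\overline x_k-u\|^2\le\sum_{j=1}^k\alpha_{k,j}\varphi_j.$$

Consequently, by (2.2),

$$\begin{aligned}
\varphi_{k+1}&=\beta_kd^2+(1-\beta_k)\|w_k-u\|^2-\beta_k(1-\beta_k)\|x_1-w_k\|^2\\
&\le(1-\beta_k)\sum_{j=1}^k\alpha_{k,j}\varphi_j+\beta_kt_k,
\end{aligned}$$

where $t_k:=0$ if $\beta_k=0$, and otherwise

$$t_k:=d^2-(1-\beta_k)\left(\|x_1-w_k\|^2+\frac{r_k}{\beta_k}\right).$$

By Definition 2.1 with $\eta_k=0$, it suffices to show that $\limsup_k t_k\le0$.

Suppose instead that $t_k\ge\varepsilon>0$ for all $k$ in an infinite set $K$. For these $k$ we have $\beta_k>0$ and

$$\|x_1-w_k\|^2+\frac{r_k}{\beta_k}\le\frac{d^2-\varepsilon}{1-\beta_k}. \tag{3.2}$$

All limits below are taken along $K$. Since $\beta_k\to0$, (3.2) shows that $\{w_k\}_{k\in K}$ is bounded and $r_k\to0$. After shrinking $K$, we may assume that $w_k\rightharpoonup z$. Then (3.2) and weak lower semicontinuity of the norm give

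$$\|x_1-z\|^2\le d^2-\varepsilon. \tag{3.3}$$

From $r_k\to0$ we obtain $y_k-w_k\to0$ and $\overline x_k-w_k\to0$. In particular $y_k\rightharpoonup z$, so $z\in C$. For each $v\in C$, (3.1) yields

$$\begin{aligned}
2\tau\langle F(v),y_k-v\rangle&\le\|\overline x_k-v\|^2-\|w_k-v\|^2\\
&=\|\overline x_k-w_k\|^2+2\langle\overline x_k-w_k,\,w_k-v\rangle\to0.
\end{aligned}$$

Hence $\langle F(v),z-v\rangle\le0$ for all $v\in C$, and $z\in VIP(F,C)$ by Lemma 2.2. By (3.3), this solution is closer to $x_1$ than $u$ is, a contradiction. ∎

**Remark 3.5.** The identity matrix is H-concentrating: for this matrix, the implication in Definition 2.1 is Xu's lemma [10, Lemma 2.5]. Theorem 3.4 therefore includes the convergence theorem of [3] for (1.2).

**Remark 3.6.** The proof also closes a gap in [8]. After (3.12) and (3.17) of that paper, a weak cluster point $z$ is declared a solution because $\langle F(u),z-u\rangle\le0$ for the single solution $u$. This condition is insufficient. If $C=\mathcal H=\mathbb R$ and $F(x)=x$, then $u=0$ is the only solution, yet every $z$ satisfies the condition. Inequality (3.1) supplies the required condition for all $v\in C$.

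## 4. Conclusions

We have proved [8, Theorem 3.4] under its original hypotheses, including the possibility that some $\beta_k$ vanish. The idea is that an error term $t_k$ bounded below by a positive constant along a subsequence would produce a solution closer to the anchor than the nearest one. This step does not depend on how $\overline x_k$ is formed. The averaging enters only through convexity of the squared norm and one application of the H-concentrating hypothesis.
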